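# Linear Convergence to Local Minimizers in Structured SUMCOR Multiview Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

*Abstract*— Kanatsoulis, Fu, Sidiropoulos, and Hong proposed a double-loop penalty-dual decomposition (PDD) algorithm for regularized sum-of-correlations (SUMCOR) generalized canonical correlation analysis (GCCA). Their main result says that its limit points are Karush-Kuhn-Tucker (KKT) points. We show that the same lightweight updates, run in a single loop with a fixed and sufficiently large penalty, have much stronger guarantees on almost every data set. The whole sequence converges. Under row-sparse or elastic net regularization it converges linearly, for any number of views, components, and features, provided that the sample size exceeds a threshold that does not depend on the number of features. Under the pure $\ell_1$ penalty it converges linearly whenever no more features than samples are selected. With an arbitrarily small vanishing dither, the row-sparse limit is almost surely a local minimizer. The same holds for the entrywise penalties when each component has a feature of its own. No error bound, second-order condition, or strict complementarity is assumed.

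*Index Terms*— Multiview CCA, SUMCOR, feature selection, ADMM, linear convergence, local minimizers

## I. INTRODUCTION

Generalized canonical correlation analysis (GCCA) looks for highly correlated low-dimensional representations of several views of the same entities. Its SUMCOR formulation maximizes the sum of the pairwise correlations [2]. When the views have many features, sparsity regularizers are added to discard the irrelevant ones. The resulting problem has a nonsmooth cost and nonconvex constraints.

Kanatsoulis et al. [1] showed how to treat this problem at large scale with three cheap operations: a proximal gradient step, a thin singular value decomposition (SVD), and a dual update. They first arranged these as an alternating direction method of multipliers (ADMM), but had no convergence guarantee for it. They therefore proposed `PDD-GCCA`, which solves inner problems to increasing accuracy and adapts the penalty. Their main result [1, Proposition 2] is that every limit point of `PDD-GCCA` is a KKT point. It leaves open whether the sequence converges, how fast, whether the penalty can stay bounded, and whether the limit is a minimizer.

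**Contributions** We answer these questions for the single-loop arrangement of the same updates. The precise statement is Theorem 1.

• **Convergence with a Fixed Penalty.** For almost every data set the whole sequence converges to a KKT point. This covers sparsity, row sparsity, elastic nets, smoothness, and nonnegativity, subject to a coercivity condition.

• **A Linear Rate for Any Number of Components.** For the sparsity regularizers of [1] with prescribed weights, accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ proximal steps and SVDs on almost every data set, under the size conditions of Theorem 1(b). The main step is to prove a Łojasiewicz inequality with exponent $1/2$, including at KKT points that are not isolated or not strictly complementary.

• **Local Minimizers.** With a vanishing dither, the limit is almost surely an exact local minimizer of the original row-sparse problem. For entrywise penalties this holds under a simple condition on the support of the limit.

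## II. BACKGROUND

### A. SUMCOR GCCA

Let $X_i\in\mathbb R^{L\times M_i}$, $i=1,\dots,I$, be the views, where $I\ge2$ and $L,M_i\ge K$. For $Q=(Q_1,\dots,Q_I)$ with $Q_i\in\mathbb R^{M_i\times K}$, consider

$$\min_Q\ F(Q):=\sum_{i<j}\|X_iQ_i-X_jQ_j\|^2+r(Q)\quad\text{s.t.}\quad Q_i^TX_i^TX_iQ_i=I_K\ \ \forall i,\tag{1}$$

where $r(Q)=\sum_i r_i(Q_i)$. This is Problem (3) of [1] up to a constant, and Problem (10) of [1] after rescaling the weights. Unmarked norms are Frobenius norms. Products of tuples are taken view by view, so $XQ=(X_iQ_i)_i$.

With symmetric multipliers $N_i$, the Lagrangian and the KKT residual are

$$\mathcal L(Q,N)=F(Q)+\tfrac12\sum_i\langle N_i,Q_i^TX_i^TX_iQ_i-I_K\rangle,\qquad \operatorname{res}(Q,N)=\operatorname{dist}(0,\partial\mathcal L(Q,N)).$$

The subdifferential is taken in both variables, so the residual includes infeasibility. A *KKT pair* is a pair with zero residual. Writing $G_i=X_iQ_i$, we have $\partial_{Q_i}\mathcal L=X_i^TR_i+\partial r_i(Q_i)$, where

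$$R_i=G_i\Lambda_i-2\sum_{j\ne i}G_j,\qquad \Lambda_i=N_i+2(I-1)I_K.\tag{2}$$

### B. Structured GCCA

Throughout, each $r_i$ is a sum of terms chosen from $\lambda\|Q_i\|_1$, $\lambda\|Q_i\|_{2,1}$ (with $\lambda>0$), $\frac12\|BQ_i\|^2$, and the indicator function of $Q_i\ge0$. We assume that

$$r(Q)+\|XQ\|\to\infty\quad\text{as }\|Q\|\to\infty.\tag{3}$$

This holds if every view has a sparsity term, a ridge term, or full column rank. The sharper results concern the two families in [1, Eqs. (4)–(6)]:

$$r_i(Q_i)=\lambda_i\|Q_i\|_{2,1}+\tfrac{\beta_i}2\|Q_i\|^2\quad\forall i,\tag{R}$$

$$r_i(Q_i)=\lambda_i\|Q_i\|_{1}+\tfrac{\beta_i}2\|Q_i\|^2\quad\forall i,\tag{E}$$

with $\lambda_i>0$ and $\beta_i\ge0$.

A *block* is a row in case (R) and an entry in case (E). A KKT pair is *strictly complementary* if, for each zero block of each $Q_i$, the corresponding block of $X_i^TR_i$ has norm less than $\lambda_i$. We say that $Q$ has *private features* if, for each of the $K$ columns, some row of some $Q_i$ is nonzero in that column only.

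"Almost every $X$" means every $X$ outside a Lebesgue null set that depends only on the dimensions and on $r$. For centered views, the results apply with $L-1$ in place of $L$, by an orthogonal change of sample coordinates.

### C. Challenges and Prior Art

Since [1], manifold proximal gradient methods have been developed for sparse CCA [3]; they solve a subproblem at each iteration. Yuan [4] gave an ADMM with an increasing penalty and $O(\epsilon^{-3})$ complexity. Whole-sequence convergence under a Kurdyka-Łojasiewicz property appears in [4], [5], but that property alone does not give a linear rate.

The closest fixed-penalty results are [6] and [7]. Si, Deng, and Huang [6] obtain $O(\epsilon^{-2})$ complexity and stationary limit points for a single-loop Riemannian ADMM on compact manifolds. Their compatibility condition, related to an observation in [8], holds for $\ell_{2,1}$ on the Stiefel manifold. They show that it fails for $\ell_1$ with two or more columns. The work [7] studies when fixed-parameter ADMM with a nonsmooth second block has KKT cluster points and the same complexity. Theorem 1(a) belongs to this line of work. Parts (b) and (c) are the main advance.

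Semialgebraic problems are known to be well behaved after a generic linear term is added to the cost [9], and suitable proximal methods then avoid saddles [10]. That theory does not apply to (1), because changing the data cannot produce an arbitrary linear term. Some degeneracies survive every choice of data. For instance, take (E) with $K=3$. Any KKT point with positive entries lies on a curve of KKT points, obtained by rotating about $(1,1,1)$. We will show that, for almost every $X$, each degenerate direction is tangent to an actual curve of critical points.

## III. PROPOSED ALGORITHM

Following [1], introduce $G=XQ$ with $G_i^TG_i=I_K$, and let

$$f(Q,G)=\tfrac12\sum_i\sum_{j\ne i}\|X_iQ_i-G_j\|^2,$$

$$\mathcal A(Q,G,Y)=f(Q,G)+r(Q)+\langle Y,XQ-G\rangle+\tfrac\rho2\|XQ-G\|^2.$$

Set $\chi=1+\max_i\|X_i\|_2^2$ and $\alpha=1/(\rho\chi)$. For a thin SVD $W=U\Sigma V^T$, write $\operatorname{polar}(W)=UV^T$.

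---

**Algorithm 1:** Fixed-penalty ADMM for structured SUMCOR

**input:** a feasible $Q^0\in\operatorname{dom}r$; $\rho>0$; $\sigma\in[0,1]$.

Set $G^0=XQ^0$, $N^0=0$, and $Y^0=\nabla_Gf(Q^0,G^0)+G^0N^0$. For $k=0,1,\dots$:

1. Draw $\zeta^k$ independently and uniformly from the ball of radius $\sigma_k=\sigma/(k+1)!$.
2. $Z^k=Q^k-\alpha[\nabla_Qf(Q^k,G^k)+X^T(Y^k+\rho(XQ^k-G^k))+\zeta^k]$.
3. $Q^{k+1}=\operatorname{prox}_{\alpha r}(Z^k)$.
4. $G_i^{k+1}=\operatorname{polar}(W_i^k)$, where $W_i^k=\sum_{j\ne i}X_jQ_j^{k+1}+\rho X_iQ_i^{k+1}+Y_i^k$.
5. $Y^{k+1}=Y^k+\rho(XQ^{k+1}-G^{k+1})$.

---

For $\sigma=0$ these updates are due to [1]: an iteration is one sweep of its sub-solver followed by its dual update. An iteration costs $O(K\sum_i(\operatorname{nnz}(X_i)+M_i)+ILK^2)$ flops for (R) and (E), and the views can be processed in parallel. The dither $\zeta^k$ is needed only to avoid saddles.

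Without sign constraints, a feasible start is obtained by normalizing any $Q_i$ for which $X_iQ_i$ has rank $K$. Some condition on the start is necessary. Suppose that $K=1$, $Q=0$, and all $G_i,Y_i$ are multiples of a vector orthogonal to every view. Then the undithered updates can keep $Q=0$ forever, in `PDD-GCCA` as well.

## IV. CONVERGENCE ANALYSIS

The usual analysis of nonconvex ADMM controls the dual variable through a smooth block. Here both blocks are nonsmooth, and we use the nonzero part of $Q$ in place of a smooth block.

Call $X$ *regular* if every feasible $\bar Q\in\operatorname{dom}r$ admits a coordinate projector $\Pi$ with the following two properties.

- Near $\bar Q$, the vector $\Pi\xi$ is the same for all $\xi\in\partial r(Q)$ and is Lipschitz in $Q$.
- The map $N\mapsto\Pi(X^TX\bar QN)$ is injective on symmetric tuples.

**Lemma 1** *Almost every $X$ is regular. If $r$ has no $\ell_1$ or nonnegativity term, every $X$ is regular.*

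*Proof:* Let $\Pi$ project onto the support of $\bar Q$. The first property is immediate. For a fixed support, consider the map $(X_i,Q_i)\mapsto Q_i^TX_i^TX_iQ_i$ into the symmetric matrices. It is a submersion at feasible points, since the variation $\dot X_i=X_iQ_iSQ_i^\dagger$ produces $2S$ for symmetric $S$. By the parametric Sard theorem, for almost every $X_i$ its derivative in the supported entries of $Q_i$ is onto at all feasible points. Taking adjoints gives the second property, and there are finitely many supports.

For the last claim, let $\Pi$ project onto the nonzero rows. Then $\bar Q^T\Pi(X^TX\bar QN)=N$. ∎

Set $(Q^{-1},G^{-1},Y^{-1})=(Q^0,G^0,Y^0)$ and $P=\chi\,\mathrm{Id}-X^TX\succeq\mathrm{Id}$. Define

$$a_k=Q^k-Q^{k-1},\qquad b_k=G^k-G^{k-1},\qquad \delta_k=XQ^k-G^k=(Y^k-Y^{k-1})/\rho,$$

$$\Delta_k^2=\|a_k\|^2+\|b_k\|^2,\qquad D_k^2=\|a_k\|_P^2+\|b_k\|^2+\|\delta_k\|^2,$$

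where $\|a\|_P^2=\langle a,Pa\rangle$. The matrix $W_i^{k-1}$ equals $G_i^k$ times a symmetric matrix. Hence there are symmetric $N_i^k$ with

$$Y^k=\nabla_Gf(Q^k,G^k)+G^kN^k.\tag{4}$$

We use the potential

$$\Psi_k=\mathcal A(Q^k,G^k,Y^{k-1})+\kappa\rho D_k^2+\tfrac\rho8\Delta_k^2.$$

Adding successive differences to an augmented Lagrangian follows [11], and the underlying monotonicity estimate follows [12].

**Lemma 2** *Let $X$ be regular and $\nu>0$. There are positive constants $\kappa,c,C,\rho_0$, depending only on the problem and on $\nu$, with the following property. Run Algorithm 1 with $\rho\ge\rho_0$, any symmetric $N^0$, and any perturbations $\zeta^k$. Choose $\zeta^{-1}\in-\partial_Q\mathcal L(Q^0,N^0)$, and suppose that $F(Q^0)\le\nu$ and $\sum_{k\ge-1}\|\zeta^k\|^2\le\nu$. Then the iterates are bounded, $\Psi_0=F(Q^0)$, $\Psi_k\ge-1$, and*

$$\Psi_{k+1}\le\Psi_k-c\rho D_k^2+C\rho^{-1/2}\big(\|\zeta^k\|^2+\|\zeta^{k-1}\|^2\big).\tag{5}$$

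*Moreover, with a constant $C_\rho$ that also depends on $\rho$,*

$$|\Psi_k-\mathcal L(Q^k,N^k)|\le C_\rho D_k^2,\qquad \operatorname{res}(Q^k,N^k)\le C_\rho D_k+\|\zeta^{k-1}\|.\tag{6}$$

The proof is in Appendix A. The next result concerns the problem itself and does not depend on the algorithm.

**Proposition 1** *Fix a regularizer of type (R) or (E). For almost every $X$, the following statements hold at every KKT pair $(\bar Q,\bar N)$.*

*(i) The matrix $[X_1\bar Q_1,\dots,X_I\bar Q_I]$ has rank $IK$ in each of these cases:*

- *(C1) $r$ is of type (R) and $L\ge IK(K+1)$;*
- *(C2) $r$ is of type (E), all $\beta_i>0$, and $L\ge IK(K+1)$;*
- *(C3) $\bar Q$ has at most $L$ nonzero rows in total, which is automatic if $\sum_iM_i\le L$.*

*(ii) If that rank is $IK$, then near $(\bar Q,\bar N)$,*

$$|\mathcal L(Q,N)-F(\bar Q)|\le C\operatorname{res}(Q,N)^2.\tag{7}$$

*(iii) Suppose that the rank is $IK$ and, in case (E), that $\bar Q$ has private features. Then the pair is strictly complementary. There are finitely many such pairs, up to a common orthogonal transformation of the components in case (R). If $\bar Q$ is not a local minimizer, then for small $t>0$ there are feasible points $Q_t=\bar Q+O(t)$, with the same zero blocks as $\bar Q$, such that $F(Q_t)\le F(\bar Q)-t^2$.*

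The proof is in Appendix B. We can now state the main result.

**Theorem 1** *Fix $r$ as in Section II-B. For almost every $X$ satisfying (3) and every feasible $Q^0\in\operatorname{dom}r$, there is $\rho_0$ such that Algorithm 1 has the following properties for all $\rho\ge\rho_0$ and $\sigma\in[0,1]$.*

*(a) The whole sequence $w^k=(Q^k,G^k,Y^k)$ converges to a point $\bar w=(\bar Q,X\bar Q,\bar Y)$, where $\bar Q$ is a KKT point of (1). Also $\sum_k\operatorname{res}(Q^k,N^k)^2<\infty$. If $r$ has no $\ell_1$ or nonnegativity term, this holds for every $X$ satisfying (3).*

*(b) If $r$ is of type (R) or (E) and one of (C1)–(C3) holds, then $\|w^k-\bar w\|\le Cq^k$ for some $C>0$ and $q\in(0,1)$.*

*(c) Let $\sigma>0$. With probability one, a limit as in (b) is a local minimizer of (1), provided in case (E) that it has private features.*

*Proof of (a) and (b):* Apply Lemma 2 with $\nu\ge F(Q^0)+1$ large enough to cover the perturbations for all $\sigma\le1$. Summing (5) and using (6) shows that $D_k$ and the residuals are square summable. Hence every limit point $(\bar Q,\bar N)$ is a KKT pair. After increasing $\rho_0$, we also have $F(\bar Q)\le\nu$.

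The rest follows the Łojasiewicz argument of [13]. For $k\ge1$, put $e_k=D_k+\sigma_{k-1}$ and $\Theta_k=\Psi_k+C'\sigma_{k-1}^2-F(\bar Q)$. Since $\sigma_k\le\sigma_{k-1}/2$, a large $C'$ gives

$$\Theta_{k+1}\le\Theta_k-c'e_k^2,\qquad \Theta_k\downarrow0.\tag{8}$$

A semialgebraic function that is continuous on its closed domain satisfies a Łojasiewicz inequality near each critical point [14, Theorem 3.1]. Thus $|\mathcal L-F(\bar Q)|^\theta\le C\operatorname{res}$ near $(\bar Q,\bar N)$, for some $\theta\in[1/2,1)$. By (6), $\Theta_k^\theta\le Ce_k$ whenever $(Q^k,N^k)$ lies in this neighborhood. Concavity and (8) then give

$$e_k\le C\big(\Theta_k^{1-\theta}-\Theta_{k+1}^{1-\theta}\big).$$

We have $\|w^k-w^{k-1}\|\le Ce_k\to0$, and $N^k$ is a continuous function of $w^k$ by (4). Summing from a late index at which $w^k$ is close to the limit point shows that the sequence stays in the neighborhood and has finite length. This proves (a).

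In case (b), Proposition 1 allows $\theta=1/2$. Then (8) gives $\Theta_{k+1}\le(1-c'')\Theta_k$ for large $k$. So $e_k$ and its tail sums decay geometrically.

*Proof of (c):* Call a KKT pair *bad* if it is covered by Proposition 1(iii), has cost at most $\nu$, and is not a local minimizer. There are finitely many bad pairs up to symmetry. We may therefore increase $\rho_0$ to meet a requirement for each of them.

The state $u^k=(Z^k,Y^k)$ determines $w^{k+1}$ and satisfies

$$u^{k+1}=\mathcal T(u^k)-(\alpha\zeta^{k+1},0),$$

where $\mathcal T$ is the undithered update. At a bad pair, $\bar W_i=\bar G_i((\rho+I-1)I_K+\bar N_i)$. For large $\rho$ the second factor is at least $(\rho/2)I_K$, so the pair gives a fixed point $\bar u$. The polar factor is smooth there. By strict complementarity, so is the proximal map. Let $A=\mathcal T'(\bar u)$.

*Step 1: $A$ has spectral radius greater than one.* Start an undithered run at $(Q^0,N^0)=(Q_t,\bar N)$, with $Q_t$ from Proposition 1(iii). The zero blocks are unchanged, so we can choose $\|\zeta^{-1}\|\le Ct$ with $C$ independent of $\rho$. For large $\rho$, (5) gives $\Psi_1\le F(\bar Q)-t^2/2$.

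For $k\ge1$, (6) and (7) give $F(\bar Q)-\Psi_k\le CD_k^2$ as long as the run stays near the pair. By (5), there is then $\gamma>0$, independent of $k$ and $t$, such that

$$CD_k^2\ge F(\bar Q)-\Psi_k\ge(1+\gamma)^{k-1}t^2/2.$$

For each fixed $k\ge2$ this applies to all small $t$. On the other hand, $D_k\le C(\|A^{k-1}\|+\|A^{k-2}\|)t+o(t)$, with $C$ independent of $k$. Letting $t\to0$ shows that the powers of $A$ grow exponentially.

*Step 2: the dither reaches an unstable direction.* Let $E^u$ and $E^{cs}$ be the spectral subspaces of $A$ for the eigenvalues of modulus greater than one and at most one, respectively. Suppose that every direction $(\dot Z,0)$ lies in $E^{cs}$. Then a left eigenvector for an unstable eigenvalue has the form $(0,y)$. So that eigenvalue is also an eigenvalue of

$$\partial Y^{k+1}/\partial Y^k=\mathrm{Id}-\rho\operatorname{polar}'(\bar W).$$

The derivative of the polar factor is symmetric and positive semidefinite. Its operator norm is at most the reciprocal of the smallest singular value of the $\bar W_i$, hence at most $2/\rho$. The displayed operator therefore has spectrum in $[-1,1]$, a contradiction.

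*Step 3: convergence to a bad pair has probability zero.* A $C^1$ map, invertible or not, has near a fixed point a locally forward invariant $C^1$ graph $\varphi:E^{cs}\to E^u$ tangent to $E^{cs}$ [15, Theorem 5.1, after a cutoff]. Its use for saddle avoidance follows [16], [10].

In coordinates centered at $\bar u$, put $h(u)=u_u-\varphi(u_{cs})$. Choose a norm on $E^u$ in which $A$ is expanding. Comparing $u$ with the point of the graph that has the same $u_{cs}$ gives

$$\|h(\mathcal Tu)\|\ge\mu\|h(u)\|,\qquad \mu>1,$$

on a small ball $U$ about $\bar u$. By Step 2, we can shrink $U$ so that some component of $h$ has derivative bounded away from zero in a fixed direction $(\dot Z,0)$.

Suppose that $u^k\in U$ for all large $k$. Then $\|h(u^{k+1})\|\ge\mu\|h(u^k)\|-C\sigma_{k+1}$. Since $h$ is bounded on $U$, this forces

$$\|h(u^k)\|\le C\sigma_{k+1}/(\mu-1)\quad\text{for all large }k.\tag{9}$$

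On each line parallel to $(\dot Z,0)$, the points of $U$ satisfying the inequality in (9) form a set of length $O(\sigma_{k+1})$. Given the past, $\zeta^k$ is uniform on a ball of radius $\sigma_k$. So the probability that $u^k$ lies in $U$ and satisfies that inequality is $O(\sigma_{k+1}/\sigma_k)=O(1/k)$. Remaining in $U$ from any given index onward therefore has probability zero. Countably many such balls cover the bad fixed points, which proves (c). ∎

## V. CONCLUSION

The updates of [1] need neither an inner loop nor a growing penalty on almost every data set. For row-sparse SUMCOR with $L\ge IK(K+1)$ they converge linearly, and with a vanishing dither they almost surely reach a local minimizer.

The results have limits. The threshold $\rho_0$ and the rate depend on the instance, and no polynomial bound on them is claimed. Data with prescribed zeros may lie in the exceptional null set. For entrywise penalties, two cases remain open: the rate of pure $\ell_1$ when the canonical variates at the limit are linearly dependent, and local minimality without private features.

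## APPENDIX A
## PROOF OF LEMMA 2

Write $x^k=(Q^k,G^k)$ and $\omega_k=\|\zeta^k\|+\|\zeta^{k-1}\|$. Constants $C$ do not depend on $k$ or $\rho$, and $\rho$ is taken large. The proximal step gives $\xi^k\in\partial r(Q^k)$ with

$$\xi^k+\nabla_Qf(x^{k-1})+X^TY^k+\rho(Pa_k+X^Tb_k)+\zeta^{k-1}=0.\tag{10}$$

By the choice of $\zeta^{-1}$, this also holds for $k=0$. Equivalently, $Q^0=\operatorname{prox}_{\alpha r}(Z^{-1})$, with $Z^{-1}$ defined as in line 2 of the algorithm.

We prove (5) by induction, together with

$$r(Q^j)+\rho D_j^2\le\nu+2.\tag{11}$$

This holds for $j=0$. Assume it for all $j\le k$.

*A priori bounds.* By (3), the feasible points with $r\le\nu+2$ form a compact set. Cover the corresponding pairs $(\bar Q,X\bar Q)$ by finitely many open balls. By regularity, we can arrange that each ball has a projector $\Pi$ for which $\Pi\partial r$ is bounded and Lipschitz, and

$$\|N\|\le C\|\Pi(X^TGN)\|\tag{12}$$

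for all $(Q,G)$ in the ball and all symmetric $N$. By (11) and compactness, the points $x^j$, $j\le k$, are uniformly close to the covered set when $\rho$ is large. Substituting (4) into (10) and applying $\Pi$ gives

$$\|N^j\|+\|Y^j\|\le C(1+\rho D_j)\le C\sqrt\rho.\tag{13}$$

The proximal map is nonexpansive, so

$$\|a_{k+1}\|\le\|Z^k-Z^{k-1}\|\le C(D_k+\omega_k/\rho)\le C/\sqrt\rho.$$

It follows that $W^k=\rho G^k+O(\sqrt\rho)$. Hence $D_{k+1}\le C/\sqrt\rho$, and all singular values of the $W_i^k$ are at least $\rho/2$. Thus $x^k$ and $x^{k+1}$ lie in a common ball of the cover, and (13) also holds for $j=k+1$.

*Primal descent.* By the descent inequality for a proximal gradient step, the $Q$-update changes $\mathcal A$ by at most $-\frac\rho4\|a_{k+1}\|^2+\omega_k^2/\rho$. The $G$-update lowers it by $\langle W^k,b_{k+1}\rangle\ge\frac\rho4\|b_{k+1}\|^2$. Writing $\mathcal A_k=\mathcal A(x^k,Y^{k-1})$, we obtain

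$$\mathcal A_{k+1}-\mathcal A_k\le\rho\|\delta_k\|^2-\tfrac\rho4\Delta_{k+1}^2+\omega_k^2/\rho.\tag{14}$$

*Second differences.* Subtracting consecutive instances of (10) gives

$$\xi^{k+1}-\xi^k+\rho\big[P(a_{k+1}-a_k)+X^T(\delta_{k+1}+b_{k+1}-b_k)\big]=O(\Delta_k+\omega_k).\tag{15}$$

Orthonormality gives

$$\langle G^{k+1}N^{k+1}-G^kN^k,b_{k+1}\rangle=\tfrac12\langle N^{k+1}+N^k,b_{k+1}^Tb_{k+1}\rangle.$$

So (4) and (13) imply $\rho|\langle\delta_{k+1},b_{k+1}\rangle|\le C\sqrt\rho\,\Delta_{k+1}^2$.

Take the inner product of (15) with $a_{k+1}$. Use the monotonicity of $\partial r$ and the identity $Xa_{k+1}=b_{k+1}+\delta_{k+1}-\delta_k$. With

$$E_k^2=\|a_{k+1}-a_k\|_P^2+\|b_{k+1}-b_k+\delta_{k+1}-\delta_k\|^2,$$

expanding the squares yields

$$\rho(D_{k+1}^2-D_k^2+E_k^2)\le C\sqrt\rho\,(\Delta_k^2+\Delta_{k+1}^2)+C\omega_k^2/\sqrt\rho.\tag{16}$$

*The dual increment.* Apply $\Pi$ to (15) and use the Lipschitz property of $\Pi\partial r$. This gives

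$$\rho\|\Pi X^T\delta_k\|\le C(\rho E_k+\Delta_k+\Delta_{k+1}+\omega_k).$$

For $k\ge1$, (4) and (13) give $\rho\delta_k=G^k(N^k-N^{k-1})+O(\sqrt\rho\,\Delta_k)$, and $\delta_0=0$. Applying (12) to $N^k-N^{k-1}$, we get

$$\rho\|\delta_k\|^2\le C_1\rho E_k^2+C(\Delta_k^2+\Delta_{k+1}^2)+C\omega_k^2/\rho.\tag{17}$$

*Closing the induction.* No constant so far depends on $\kappa$. Take $\kappa\ge2C_1$, and add (14), $\kappa$ times (16), and twice (17). For large $\rho$,

$$\Psi_{k+1}-\Psi_k\le-\rho\|\delta_k\|^2-\tfrac\rho{16}(\Delta_k^2+\Delta_{k+1}^2)+C\omega_k^2/\sqrt\rho.$$

This implies (5), and hence $\Psi_{k+1}\le\nu+1$. Next, for $j\le k+1$, (13) gives

$$\mathcal A_j=f(x^j)+r(Q^j)+\langle Y^j,\delta_j\rangle-\tfrac\rho2\|\delta_j\|^2\ge r(Q^j)-1-C_2\rho D_j^2,$$

with $C_2$ independent of $\kappa$. Taking also $\kappa\ge C_2+1$ gives $\Psi_j\ge r(Q^j)+\rho D_j^2-1$. This proves (11) for $j=k+1$, the lower bound on $\Psi$, and boundedness.

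Finally, expand $\mathcal L$ using $XQ^k=G^k+\delta_k$ and (4):

$$\mathcal L(Q^k,N^k)=f(x^k)+r(Q^k)+\langle Y^k,\delta_k\rangle+O_\rho(\|\delta_k\|^2).$$

This gives the first bound in (6). The second follows from (4) and (10). ∎

## APPENDIX B
## PROOF OF PROPOSITION 1

We split $\mathcal L$ into finitely many analytic semialgebraic pieces $\mathcal L_s(z;X)$, where $z=(Q,N)$.

- In case (R), $s$ is a set of rows. The piece $\mathcal L_s$ is $\mathcal L$ restricted to the $Q$ whose nonzero rows are exactly these.
- In case (E), $s$ is a sign pattern. We replace $\|Q_i\|_1$ by $\langle s_i,Q_i\rangle$ and let $Q$ range over the whole linear space of tuples supported in $\operatorname{supp}s$.

Let $\Pi_s$ be the corresponding coordinate projector. Every KKT pair is a critical point of the piece given by its own pattern. Write $G_i=X_iQ_i$ and $\mathbf G=[G_1,\dots,G_I]$.

*Step 1: the rank of $\mathbf G$.* For almost every $X$, any set of at most $L$ columns of $[X_1,\dots,X_I]$ is independent. Each $Q_i$ has rank $K$, so (C3) gives the claim.

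For (C1) and (C2), fix $s$. We bound the dimension of the semialgebraic set of $(X,z)$ such that $z$ is critical and $\operatorname{rank}\mathbf G<IK$.

The rank-deficient $L\times IK$ matrices form a set of dimension $(IK-1)(L+1)$. By polar decomposition of each block, orthonormality removes $IK(K+1)/2$ dimensions. The multiplier $N$ adds the same number. So $(G,N)$ ranges over a set of dimension at most $(IK-1)(L+1)$.

Fix $(G,N)$, and hence $R_i$. Put $p=\operatorname{rank}R_i$ and $\Xi_i=X_i^TR_i$. The pair $(Q_i,\Xi_i)$ has at most $M_ip$ degrees of freedom:

- In (C2), the rows of $\Xi_i$ lie in the row space of $R_i$, and criticality gives $Q_i=-(\lambda_is_i+\Pi_s\Xi_i)/\beta_i$.
- In (C1), criticality gives $G_i^TR_i=-\sum_q(\lambda_i/\|q\|+\beta_i)qq^T\prec0$, where $q^T$ runs over the nonzero rows of $Q_i$. So $p=K$. Also, each nonzero row of $Q_i$ determines the corresponding row of $\Xi_i$.

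Given this pair, the equations $X_iQ_i=G_i$ and $X_i^TR_i=\Xi_i$ leave at most $(L-p)(M_i-K)$ dimensions for $X_i$. View $i$ thus contributes at most

$$M_ip+(L-p)(M_i-K)\le LM_i-K(L-K).$$

The total is at most $L\sum_iM_i+IK(K+1)-L-1$, which is less than $L\sum_iM_i$. The projection of the set onto the data space is therefore null. This proves (i).

*Step 2: degenerate directions are common rotations.* We use Ioffe's Sard theorem [17] in the following form. Let $\mathcal K$ be a locally closed semialgebraic set of pairs $(X,z)$, with fibers $\mathcal K(X)$. For almost every $X$ and every $z\in\mathcal K(X)$, there is $C$ such that

$$\operatorname{dist}(z',\mathcal K(X''))\le C\|X'-X''\|\tag{18}$$

for all $(X',z')\in\mathcal K$ near $(X,z)$ and all $X''$ near $X$.

Taking limits of difference quotients gives a useful consequence. For every $\dot X$, there is $\dot z$ such that $(\dot X,\dot z)$ solves the linearization of the smooth equations defining $\mathcal K$.

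Choose $X$ so that (18) holds for all the sets $\{\nabla_z\mathcal L_s=0\}$, and for the finitely many subsets of them used in Step 5. Let $z$ be a critical point with $\operatorname{rank}\mathbf G=IK$. Put $H=\nabla_z^2\mathcal L_s$ and $J=\partial_X\nabla_z\mathcal L_s$. The equation $H\dot z+J\dot X=0$ is solvable for every $\dot X$, so $\ker H\subseteq\ker J^T$.

Consider any $v=(V,\dot N)$ such that

$$J^Tv=0,\qquad G_i^TX_iV_i\ \text{ is skew-symmetric for all } i.\tag{19}$$

Every $v\in\ker H$ satisfies (19). Since $\nabla_{X_i}\mathcal L_s=R_iQ_i^T$, the first condition reads

$$\dot R_iQ_i^T+R_iV_i^T=0,$$

where $\dot R_i$ is the derivative of (2) along $v$. The matrix $R_i$ has full column rank because $\mathbf G$ does and $I\ge2$. Hence $V_i=Q_i\Omega_i$ for some $\Omega_i$. The second condition makes $\Omega_i$ skew-symmetric, and then $\dot R_i=R_i\Omega_i$. Comparing the coefficients of $G_1,\dots,G_I$ in this identity shows that all $\Omega_i$ equal one matrix $\Omega$, and that

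$$V_i=Q_i\Omega,\qquad \dot N_i=\Lambda_i\Omega-\Omega\Lambda_i,\qquad \dot R_i=R_i\Omega.\tag{20}$$

*Step 3: degenerate directions are tangent to the critical set.* We show that, for each $v\in\ker H$, the function $\mathcal L_s(\cdot\,;X)$ has critical points $z+tv+O(t^2)$.

In case (R), rotate all views by $e^{t\Omega}$, which is a symmetry of the problem.

In case (E), a rotation need not preserve the support. We move along a straight line instead, and repair the constraints by changing the data to second order. Put $T=I_K+t\Omega$ and $\hat Q_i=Q_iT$. Then $\hat Q=Q+tV$ is supported in $\operatorname{supp}s$. By (20), $Hv=0$ gives $\Pi_s[(X_i^TR_i+\beta_iQ_i)\Omega]=0$. Therefore, for every $t$,

$$\Pi_s[X_i^TR_iT+\beta_i\hat Q_i]+\lambda_is_i=0.\tag{21}$$

Let $\Gamma$ be the Gram matrix of $[G_1T,\dots,G_IT]$. Obtain $\hat\Gamma$ from it by replacing the diagonal blocks $T^TT=I_K-t^2\Omega^2$ by $I_K$. Both matrices are uniformly positive definite for small $t$. Define

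$$[\hat G_1,\dots,\hat G_I]=[G_1T,\dots,G_IT]\,\Gamma^{-1/2}\hat\Gamma^{1/2},\qquad \hat\Lambda_i=T^T\Lambda_iT,$$

and define $\hat N_i$ and $\hat R_i$ by (2). The Gram matrix of the $\hat G_i$ is $\hat\Gamma$. Hence each $\hat G_i$ has orthonormal columns, and

$$\hat G_i=G_iT+O(t^2),\qquad \hat R_i=R_iT+O(t^2),\qquad \hat G_i^T\hat R_i=T^TG_i^TR_iT.$$

Put $U_i=\hat G_i-G_iT$ and $U_i'=(R_iT-\hat R_i)^TX_i$. Both are $O(t^2)$. The last identity above gives $\hat R_i^TU_i=U_i'\hat Q_i$. Consequently

$$\hat X_i=X_i+U_i\hat Q_i^\dagger+(\hat R_i^T)^\dagger U_i'(\mathrm{Id}-\hat Q_i\hat Q_i^\dagger)=X_i+O(t^2)$$

satisfies $\hat X_i\hat Q_i=\hat G_i$ and $\hat X_i^T\hat R_i=X_i^TR_iT$.

By (21), $\hat z=(\hat Q,\hat N)$ is an exact critical point for the data $\hat X$. By (20), $\hat z=z+tv+O(t^2)$. Now (18), with $(X',z')=(\hat X,\hat z)$ and $X''=X$, gives a critical point for the original data within $O(t^2)$ of $\hat z$.

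*Step 4: the inequality on each piece.* Let $\mathcal M$ be the set near $z$ on which the component of $\nabla\mathcal L_s$ in the range of $H$ vanishes. By the implicit function theorem, $\mathcal M$ is an analytic graph over $\ker H$, and $\operatorname{dist}(z',\mathcal M)\le C\|\nabla\mathcal L_s(z')\|$ for $z'$ near $z$.

Regard $\nabla\mathcal L_s|_{\mathcal M}$ as an analytic map on a neighborhood of zero in $\ker H$. By Step 3, it has zeros at $tv+O(t^2)$ for every $v\in\ker H$. A lowest-order nonzero homogeneous term of this map would then vanish at every $v$, which is impossible. So the map is identically zero.

Thus $\mathcal M$ is the local critical set, and $\mathcal L_s$ is constant on it. Taylor's theorem gives

$$|\mathcal L_s(z')-\mathcal L_s(z)|\le C\operatorname{dist}(z',\mathcal M)^2\le C\|\nabla\mathcal L_s(z')\|^2.\tag{22}$$

This proves (ii) in case (E), as follows. Let $z'$ be close to the KKT pair $\bar z$, and let $s$ be its sign pattern. Then $\mathcal L=\mathcal L_s$ at both points, and $\|\nabla\mathcal L_s(z')\|\le\operatorname{res}(z')$. If $\bar z$ is critical for $\mathcal L_s$, apply (22). Otherwise $\|\nabla\mathcal L_s\|$ is bounded below near $\bar z$, and (7) is trivial. There are finitely many patterns.

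*Step 5: strict complementarity.* In case (R), suppose that a zero row $m$ of $\bar Q_i$ satisfies $\|X_i(:,m)^TR_i\|^2=\lambda_i^2$. Add this equation to $\nabla_z\mathcal L_s=0$ and apply the consequence of (18) to the resulting set. Choose $\dot X$ with $\dot X_i(:,m)=X_i(:,m)$ and all other columns zero. This column does not enter $\mathcal L_s$, so $\dot z\in\ker H$ and $\dot R_i=R_i\Omega$. The linearization of the added equation is then $2\lambda_i^2=0$, a contradiction.

It follows that, near $\bar z$, any additional nonzero row keeps the residual bounded away from zero. So (22) proves (ii) in case (R) too.

In case (E) with private features, suppose that strict complementarity fails at an entry $j$. Add $j$, with the appropriate sign, to the pattern of $\bar Q$. Then $\bar z$ is critical for the enlarged piece $\mathcal L_s$. At least $K-1$ columns keep a private row in $s$. If $\bar Q\Omega$ is supported in $\operatorname{supp}s$ and $\Omega$ is skew-symmetric, the corresponding $K-1$ rows of $\Omega$ vanish, so $\Omega=0$. By (20), only $v=0$ satisfies (19). In particular, $H$ is invertible.

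Let $\mathbf e_j$ be the coordinate vector of entry $j$, and apply the consequence of (18) to $\{\nabla_z\mathcal L_s=0,\ \mathbf e_j^Tz=0\}$. We get $\mathbf e_j^TH^{-1}J\dot X=0$ for every $\dot X$. So $v=H^{-1}\mathbf e_j\ne0$ satisfies the first condition in (19). It satisfies the second because the multiplier component of $\mathbf e_j$ is zero. This is a contradiction.

*Step 6: the remaining claims of (iii).* Use the pattern of $\bar Q$ itself. In case (E), $H$ is invertible by the argument of Step 5, so the critical point is isolated. In case (R), $\ker H$ is the tangent space of the orbit under common orthogonal transformations. By Step 4, this compact orbit is open in the critical set. A semialgebraic set has finitely many connected components, which gives finiteness in both cases.

Suppose that feasible points $Q^{(n)}\to\bar Q$ have $F(Q^{(n)})<F(\bar Q)$. In case (R), replace each by the point of its orbit nearest to $\bar Q$. Then $Q^{(n)}-\bar Q$ is orthogonal to $\bar Q\Omega$ for every skew-symmetric $\Omega$. Write $Q^{(n)}=\bar Q+t_nV^{(n)}$ with $\|V^{(n)}\|=1$, and pass to a subsequence with $V^{(n)}\to V$.

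Let $H_0$ be the Hessian in $Q$ of $\mathcal L(\cdot,\bar N)$, with the norms of the zero blocks omitted. Strict complementarity gives

$$0>\mathcal L(Q^{(n)},\bar N)-\mathcal L(\bar Q,\bar N)\ge ct_n\|(\mathrm{Id}-\Pi_s)V^{(n)}\|+\tfrac12t_n^2\langle V^{(n)},H_0V^{(n)}\rangle+o(t_n^2).$$

Hence $V$ vanishes on the zero blocks, is tangent to the constraints, and satisfies $\langle V,H_0V\rangle\le0$.

If $H_0$ were positive semidefinite on this tangent space, $V$ would extend to a vector of $\ker H$. In case (E) that kernel is zero. In case (R), $V$ would equal some $\bar Q\Omega$ while being orthogonal to all such directions. Both contradict $\|V\|=1$. So some tangent direction has negative curvature.

By the proof of Lemma 1, the feasible points with the zero blocks of $\bar Q$ form a smooth manifold near $\bar Q$. A suitably scaled curve on this manifold in that direction gives the points $Q_t$. ∎
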